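# Provable Benefit and Harm of CutMix for Feature Learning in Wide and Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh and Yun (2024) proved that CutMix learns rare features that vanilla training and Cutout miss. For a sample of size $n$, their CutMix theorem covers one iterate of a two-neuron network, in dimension $d\gg n^2$, when every feature occurs $\gg\sqrt n$ times. We prove that CutMix learns every feature that occurs even once. The result holds at all late iterates and allows $d$ to be nearly linear in $n$. It applies to networks of any width and depth with well-conditioned upper layers, all of which may be trained. The expected test error matches the best that any algorithm can guarantee, up to vanishing terms. For the two-neuron network, we also show that the required dimension is exactly of order $n\sigma_{\rm d}^2/\sigma_{\rm b}^2$, where $\sigma_{\rm d}$ and $\sigma_{\rm b}$ are the two noise levels. Well below this threshold CutMix performs at chance, even on distributions where vanilla training is almost perfect.

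## 1 Introduction

Cutout (DeVries and Taylor, 2017) erases part of a training image. CutMix (Yun et al., 2019) fills the erased part from a second image and mixes the two labels. Oh and Yun (2024) explained the success of these methods in a model where each image has one feature patch and several noise patches. Vanilla training can fit a rare image by memorizing its strongest noise patch, and Cutout sometimes removes that patch. CutMix forces the network to respond equally to all patches, including the feature.

Their analysis leaves three questions. First, the network has two neurons, and the authors pose the extension to wider and deeper networks and other activations as an open problem. Second, even their rarest features occur $\omega(\sqrt n\log d)$ times, whereas a long-tailed sample contains many features only once. Third, CutMix memorizes every noise patch, and the assumption $d\gg n^2\sigma_{\rm d}^2/\sigma_{\rm b}^2$ hides the cost of doing so. We address these questions in the same data model.

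### 1.1 Our Contributions

- We show that CutMix converges geometrically to a network that responds equally to all training patches of a class. One occurrence of a feature is enough to classify test data carrying it (Theorem 3.2). This covers wide two-layer networks, deep orthogonal networks, and normalized residual networks with general smooth activations. The test error is asymptotically optimal (Corollary 3.4).
- For the two-neuron network, we bound the test error from both sides and locate the dimension threshold up to constants (Theorem 3.3).
- For the general networks above, we show that vanilla training and Cutout barely respond to most infrequent features (Theorem 3.1). The benefit of CutMix can nevertheless reverse: its advantage over vanilla training can tend to either $1/2$ or $-1/2$ (Corollary 3.5).

### 1.2 Related Works

**Feature Learning Theory.** Feature-noise models are often analyzed by tracking one coefficient per noise vector (Cao et al., 2022), which relies on near-orthogonality. Karhadkar et al. (2024) reached $d=\Omega(n)$ for shallow leaky ReLU networks with the hinge loss. From them we take the use of singular values of the noise matrix, and the passage from norm bounds to two-sided error bounds. Their norm bound uses a perceptron argument in the style of Brutzkus et al. (2018), which relies on hard labels. The role of unseen and once-seen features goes back to Good (1953) and is central in Feldman (2020).

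**Theoretical Analysis of Data Augmentation.** Shen et al. (2022) and Zou et al. (2023) study geometric augmentation and Mixup through feature learning. Li et al. (2025) treat CutMix for a network with one hidden layer on multi-view data with two features per class. They model augmentation through assumptions on how it rescales features. The closest work is Oh and Yun (2024). We owe to them the convex reparameterization of the loss, the Jacobian lower bound for two neurons, and the discovery that the minimizer is uniform over patches. Their test bound controls the output through the difference of the two filters. This device is specific to two neurons, and we replace it with a bound on the whole trajectory.

**Optimization.** Lower bounding the gradient of a deep network through its first layer is related to Nguyen and Mondelli (2020). Near-homogeneity conditions appear in Cai et al. (2024). The last phase of our CutMix analysis is the standard path length argument under a Polyak–Łojasiewicz inequality (see Oymak and Soltanolkotabi, 2019).

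## 2 Problem Setting

### 2.1 Data Distribution

**Definition 2.1** (Oh and Yun, 2024). Fix orthonormal features $\{v_{y,k}\}_{y\in\{\pm1\},k\in[K]}\subset\mathbb R^d$ and a probability vector $(\rho_k)$. Let $\Lambda$ be the projection onto the orthogonal complement of the features. A data point has a uniform label $y\in\{\pm1\}$ and an input $X=(x^{(1)},\dots,x^{(P)})$. The input consists of the following patches, drawn independently and placed in uniformly random order.

- One *feature patch*, equal to $v_{y,k}$ with probability $\rho_k$.
- One *dominant noise patch* $\alpha\tilde v+\xi$, where $\alpha\ge0$, $\tilde v$ is uniform on $\{v_{1,1},v_{-1,1}\}$, and $\xi\sim N(0,\sigma_{\rm d}^2\Lambda)$.
- $P-2$ *background noise patches* with law $N(0,\sigma_{\rm b}^2\Lambda)$, where $0<\sigma_{\rm b}\le\sigma_{\rm d}$.

We draw $n$ independent training points $(X_i,y_i)$. Let $N_v$ be the number whose feature patch is $v$, and call $v$ *seen* if $N_v\ge1$. The *missing mass* $M$ is the probability that a test point has an unseen feature. We write $\mathrm{err}(f)=\mathbb P[yf(X)\le0]$.

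### 2.2 Neural Network Architecture

We apply one network to every patch and sum the outputs:
$$f(X)=\sum_{p\in[P]}g(x^{(p)}),\qquad g(x)=\Psi(Wx,\theta).$$
Here $W\in\mathbb R^{m\times d}$ is the first layer, and $\theta$ collects any trainable parameters of the upper layers.

**Definition 2.2.** The network is *admissible* with constants $\beta\in(0,1]$ and $H\geq 0$ if $\Psi$ is continuously differentiable and, for all $b$ and $\theta$,
$$\Psi(0,\theta)=0,\qquad \beta\le\|\nabla_b\Psi(b,\theta)\|\le2,\qquad |\Psi(b,\theta)-\langle\nabla_b\Psi(b,\theta),b\rangle|\le H.$$
We also require, for each $\varrho$, a finite $\lambda(\varrho)\ge1$ such that on $\{(b,\theta):\|b\|\le\varrho\}$ the full gradient $\nabla\Psi$ is $\lambda(\varrho)$-Lipschitz and satisfies $\|\nabla\Psi\|^2\le\lambda(\varrho)$.

The smoothed leaky ReLU $\phi$ is given by $\phi(0)=0$ and $\phi'(z)=\beta+(1-\beta)\min\{1,\max\{0,z/r\}\}$. Appendix E verifies the following examples. In (b) and (c), we set $b_1=b$ and $\Psi=\langle a,b_{L+1}\rangle$ for a unit vector $a$.

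**(a) Any width.** Let $\Psi(b)=\sqrt{2/m}\sum_{j\le m}\pm\phi(b_j)$, with any fixed signs. The constants are $\beta$ and $H\le r\sqrt m$, and $\lambda\le2+2/r$. A special case is the *two-neuron network* of Oh and Yun, $g(x)=\phi(\langle w_1,x\rangle)-\phi(\langle w_{-1},x\rangle)$.

**(b) Any depth.** Let $b_{l+1}=U_l\phi(b_l)$ with trainable orthogonal matrices $U_l=\exp(\theta_l-\theta_l^\top)$, parameterized as in Lezcano-Casado and Martínez-Rubio (2019). The constants are $\beta^L$ and $H\le Lr\sqrt m$.

**(c) General activations.** Use contractive residual blocks (compare Behrmann et al., 2019):
$$b_{l+1}=b_l+\frac r{2L}\,U_l\,\phi_0(V_lb_l/r).$$
Each $m\times m$ matrix is trainable, either as in (b) or in the form $\theta'/\sqrt{1+\|\theta'\|_F^2}$. We require $\phi_0(0)=0$, $|\phi_0'|\le1$, Lipschitz $\phi_0'$, and bounded $\phi_0(z)-z\phi_0'(z)$. This includes smoothed ReLU and $\tanh$, as well as GELU and SiLU divided by 2. At every depth, the constants are $1/2$ and $H=O(r\sqrt m)$.

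### 2.3 Training Methods

Let $\ell(z)=\log(1+e^{-z})$.

- **ERM** (vanilla training) uses the loss $\frac1n\sum_i\ell(y_if(X_i))$.
- **Cutout** averages this loss over all ways of replacing $Q$ patches by zero, where $1\le Q\le P-3$.
- **CutMix** uses the loss
$$\frac1{n^2}\sum_{i,j}\mathbb E_S\Big[\tfrac{|S|}P\,\ell\big(y_if(X_{i,j,S})\big)+\big(1-\tfrac{|S|}P\big)\,\ell\big(y_jf(X_{i,j,S})\big)\Big],$$
where $X_{i,j,S}$ takes the patches in $S\subset[P]$ from $X_i$ and the rest from $X_j$.

The law of $S$ must give positive probability to singletons and be invariant under some transitive group of permutations of $[P]$. The law used by Oh and Yun has both properties.

Each method runs gradient descent on $(W,\theta)$ with a single learning rate $\eta$. The entries of $W_0$ are independent $N(0,\sigma_0^2)$, and $\theta_0$ is arbitrary and fixed. A subscript $t$ denotes iteration $t$.

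### 2.4 Assumptions on the Choice of Problem Parameters

The positive constants $c$ (small) and $C$ (large) depend only on $P$ and the law of $S$. They may change from line to line. Put $\kappa=\max\{1,\sigma_{\rm d}\sqrt d\}$.

**Assumption 2.3.** The network is admissible, and:

- **(A1)** $P\ge3$, $d\ge Cn$ and $d\ge4K$.
- **(A2)** $H\le c$, $\alpha\le c\beta$ and $n\alpha^2\le\sigma_{\rm d}^2d/100$.
- **(A3)** $0<\sigma_0\le1/(\kappa\sqrt m\log d)$.

Fix $\hat K\le n/2$. A sample is *regular* if each label occurs at least $n/3$ times, at most $\hat K$ features are seen, and $v_{1,1},v_{-1,1}$ are both seen when $\alpha>0$. Our theorems are conditional on any regular sequence of labels and features. *With high probability* means with probability at least $1-\varepsilon_{n,d}$, where
$$\varepsilon_{n,d}=C\big(e^{-cn}+e^{-c\log^2d}\big).$$
A learning rate is *$B$-safe* if $\eta\le1/(3P^2\kappa^2\lambda(2\kappa B))$. In example (a) with $r\le1$, it suffices that $\eta\le cr/\kappa^2$.

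## 3 Main Results

Assumption 2.3 is in force throughout. We begin with a limit on what ERM and Cutout can learn.

**Theorem 3.1.** *Suppose $\sigma_{\rm d}^2d\le n$. Let $\sigma=\sigma_{\rm d}$ for ERM and $\sigma=\sigma_{\rm b}$ for Cutout. Fix $T$ with $\eta T\ge3$, and let $\eta$ be $B$-safe for $B=C\beta^{-2}\sqrt{n/(\sigma^2d)}\,\log^2(\eta T)$. With high probability, the following hold for all $1\le t\le T$ and $\vartheta\in(0,1)$.*

- *(Fits the training data) The training loss is at most $CB^2/(\beta^2\eta t)$.*
- *(Responds weakly to infrequent features) Among training points with feature $v\ne v_{\pm1,1}$, all but at most $\vartheta n$ satisfy*
$$|g_t(v)|\le\frac1\kappa+\frac{C\log^3(\eta T)}{\beta^4\sqrt\vartheta}\cdot\frac{N_v}{\sigma^2d}.$$

The proof is in Appendix B. Our main theorem shows that under CutMix the limiting response does not depend on $N_v$.

**Theorem 3.2.** *Define*
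$$R^2=\hat K+\frac{Pn}{\sigma_{\rm b}^2d},\qquad B=\frac{CR\log n}{\beta^2},\qquad T_{\rm CutMix}=\frac{CnB^2}{\beta^2\eta},$$
*and run CutMix with a $B$-safe learning rate. There are $z_1,z_{-1}\in[\frac{\log2}P,C]$ such that, with high probability, the following hold for every $t\ge T_{\rm CutMix}$.*

- *(Learns all patches equally) For all $i\in[n]$ and $p\in[P]$,*
$$\big|y_i\,g_t(x_i^{(p)})-z_{y_i}\big|\le(10P)^{-t/T_{\rm CutMix}}.$$
*In particular, every training point is classified correctly.*
- *(One occurrence suffices) For every seen feature $v$, the error on test data with feature $v$ is at most $Ce^{-c/(\sigma_{\rm d}B)^2}+\varepsilon_{n,d}$. Hence*
$$\mathrm{err}(f_t)\le M+Ce^{-c/(\sigma_{\rm d}B)^2}+\varepsilon_{n,d}.$$

To interpret the exponent, define
$$\Gamma=\frac{d\,\sigma_{\rm b}^2}{n\,\sigma_{\rm d}^2},\qquad\text{so that}\qquad(\sigma_{\rm d}B)^2\asymp\beta^{-4}\big(\sigma_{\rm d}^2\hat K+\Gamma^{-1}\big)\log^2n.$$
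For example, suppose that $\beta$ and the norms of the noise patches are of constant order. Then the error on seen features vanishes as soon as $n\to\infty$ and $d\gg n\log^2n$.

For the two-neuron network, the logarithm and the term $\sigma_{\rm d}^2\hat K$ can be removed, and the remaining condition is necessary.

**Theorem 3.3.** *Consider the two-neuron network in the setting of Theorem 3.2. With high probability, for every $t\ge T_{\rm CutMix}$,*
$$\max\Big\{ce^{-C\Gamma/\beta^2},\ \frac12-\frac{C\sqrt\Gamma}\beta\Big\}\ \le\ \mathrm{err}(f_t)\ \le\ M+Ce^{-c\beta^2\Gamma}+\varepsilon_{n,d}.$$

Thus, for fixed $\beta$, with $n\to\infty$ and $M\to0$, the error tends to zero if and only if $\Gamma\to\infty$. Theorems 3.2 and 3.3 are proved in Appendix C.

**Comparison to Previous Work.** Theorem 3.2 contains the CutMix theorem of Oh and Yun (see Remark C.3). The table summarizes the differences for fixed $\beta$.

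| | Oh and Yun (2024) | This paper |
|---|---|---|
| Network | two neurons | any admissible network |
| Trained layers | first | first or all |
| Occurrences of a feature | $\omega(\sqrt n\log d)$ | one |
| Dimension, two neurons | $d\gg\alpha^{-2}n^2(\sigma_{\rm d}/\sigma_{\rm b})^2\,\mathrm{polylog}(d)$ | $d\gg n(\sigma_{\rm d}/\sigma_{\rm b})^2$, sharp |
| Iterates | some iterate | all late iterates, geometric rate |
| Patches | $P\ge8$ | $P\ge3$ |

We close with two consequences, proved in Appendix D. Let $\bar M=\mathbb EM=\sum_k\rho_k(1-\rho_k/2)^n$.

**Corollary 3.4.** *In the setting of Theorem 3.2, for $t\ge T_{\rm CutMix}$ and without conditioning on the sample,*
$$\mathbb E\,\mathrm{err}(f_t)\le\frac{\bar M}2+\frac C{\sqrt n}+Ce^{-c/(\sigma_{\rm d}B)^2}+\varepsilon_{n,d}+\mathbb P[\text{the sample is not regular}].$$
*Conversely, suppose the vectors $\{v_{y,k}\}_{y=\pm1,\,k\ge2}$ are reassigned to their indices by a uniformly random permutation unknown to the learner. Then every learning algorithm has expected error at least $\bar M/2-C/\sqrt n$.*

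**Corollary 3.5.** *Consider the two-neuron network with fixed $P\ge4$, fixed $\beta$, and a small fixed $r$. Let*
$$n=\lfloor d^{0.8}\rfloor,\qquad\sigma_{\rm d}^2d=d^{0.5},\qquad\alpha=0,\qquad\sigma_0=\eta=1/d.$$
*Fix $a>2$. The following limits hold in probability as $d\to\infty$, uniformly over $d^2\le\eta t\le d^a$.*

- *(Benefit) Let $\sigma_{\rm b}^2d=d^{0.4}$, $K=\lfloor n/\log^2n\rfloor$ and $\rho_k=1/K$. The error of CutMix tends to $0$, and the errors of ERM and Cutout tend to $1/2$.*
- *(Harm) Let $\sigma_{\rm b}^2d=d^{0.1}$ and $K=1$. The error of ERM tends to $0$, and the error of CutMix tends to $1/2$.*

## 4 Overview of Analysis

Each training loss is a convex function $h$ of the vector $Z$ of patch outputs. In a wide or deep network, knowing $Z$ does not determine the response to fresh noise, so we must also bound the first layer. We do so by combining two inequalities.

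Suppose a good value of $Z$ has size $A$, measured in units of weight norm, and the weights have had norm at most $B$ so far. Convexity shows that the loss gap halves along any stretch of the trajectory of length $O(B/\beta)$. Reaching gap $\delta$ therefore takes length $O(B\beta^{-1}\log(1/\delta))$. Near-homogeneity shows that the *squared* norm grows by only $O(A/\beta)$ per unit length. Together these give $B^2\lesssim AB\beta^{-2}\log(1/\delta)$, which bounds $B$. The argument does not need any coefficient to move monotonically.

### 4.1 Vanilla Training and Cutout Training

These methods can fit the data using noise alone, so $A$ is about $\sqrt{n/(\sigma^2d)}$. Their gradients along features are also dominated by their gradients along noise patches. A short trajectory then leaves most infrequent features almost untouched.

### 4.2 CutMix Training

Here $A$ is of order $R$. A moment identity shows that the uniform minimizer has the correct signs. Once the loss gap is of order $1/n$, a growth bound for $h$ gives geometric convergence and a finite remaining path length.

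Uniformity also causes the failure in Theorem 3.3. A constant response to $n$ weak background patches requires squared weight norm of order $n/(\sigma_{\rm b}^2d)$. At test time, these weights amplify the strong noise patch to variance $1/\Gamma$.

**Practical Insights.** In this model, the weakest noise in training sets the size of the weights, and the strongest noise at test time sets the damage. This suggests that area-based labels are most costly when patches differ greatly in scale.

## 5 Conclusion

CutMix learns all features present in the sample, regardless of their counts, in a broad class of networks and in nearly linear dimension. For the two-neuron network, the single ratio $\Gamma$ decides whether the accompanying noise memorization is harmless.

**Limitation and Future Work.** Admissibility excludes plain ReLU networks, whose neurons can die, and unconstrained upper layers. Our matching lower bound is for two neurons, and we do not know whether the term $\sigma_{\rm d}^2\hat K$ is needed for general networks. Theorem 3.1 addresses only what ERM and Cutout fail to learn, and it holds for most features rather than all. Stochastic gradients and multiple classes remain open.

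## A Proof Preliminaries

Let $\{x_u\}_{u\in\mathcal U}$ be the distinct training patches, so each seen feature is listed once. Almost surely, each $x_u$ occurs with a single label $y_u$. For a noise patch, let $\xi_u=\Lambda x_u$ be its Gaussian part. Set $D_u=1$, $\sigma_{\rm d}^2d$ or $\sigma_{\rm b}^2d$ for feature, dominant and background patches respectively. Then $D_u\le\kappa^2$ and $\sum_u1/D_u\le R^2$. On $\mathbb R^{\mathcal U}$ we use the dual norms
$$\|a\|_D^2=\sum_uD_ua_u^2,\qquad\|a\|_*^2=\sum_ua_u^2/D_u.$$
Let $\mathbf X$ and $\Xi$ have columns $x_u/\sqrt{D_u}$ and $\xi_u/\sqrt{D_u}$, the latter over noise patches only. Let $\Pi$ be the projection onto the span of the $x_u$.

For a centered Gaussian vector $Y$ with $\mathbb E\|Y\|^2\le s^2$, and $a\geq0$,
$$\mathbb P[\|Y\|\ge a]\le\sqrt2\,e^{-a^2/(4s^2)}.\tag{1}$$
Indeed, $\|Y\|^2/\mathbb E\|Y\|^2$ is a convex combination of $\chi_1^2$ variables. Jensen's inequality gives $\mathbb Ee^{\|Y\|^2/(4s^2)}\le\sqrt2$, and (1) follows from Markov's inequality.

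### A.1 Quantities at the Beginning

**Lemma A.1.** *With high probability, the following hold.*

- **(E1)** *All singular values of $\mathbf X$ and $\Xi$ lie in $[1/2,2]$.*
- **(E2)** *$\|W_0x\|\le\|x\|/(4\kappa)$ whenever $x$ is one of the $x_u$, $\xi_u$ or $v_{y,k}$. Also $\|W_0\|_F\le2\sigma_0\sqrt{md}\le2/(\sigma_{\rm d}\log d)$.*
- **(E3)** *For all $p,p'\in[P]$, there are at least $n/(8P^2)$ disjoint pairs $(i,i')$ such that $x_i^{(p)}=x_{i'}^{(p')}$ is a feature patch.*

*Proof.* With probability at least $1-2e^{-s^2/2}$, the singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie within $\sqrt b+s$ of $\sqrt a$ (Vershynin, 2012, Corollary 5.35). Take $a=d-2K\ge d/2$, $b=n(P-1)\le d/400$ and $s=\sqrt d/20$. Then the singular values of $\Xi$ lie in $[0.6,1.1]$. This remains true after appending the seen features, which are orthonormal and orthogonal to $\Xi$. Adding the feature noise perturbs the matrix by at most $\alpha\sqrt n/(\sigma_{\rm d}\sqrt d)\le0.1$ in norm. This proves (E1).

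By (A3), $\mathbb E\|W_0x\|^2\le\|x\|^2/(\kappa\log d)^2$ for fixed $x$. Inequality (1) and a union bound over $O(d)$ vectors give the first part of (E2). The second follows from $\mathbb P[\chi^2_{md}>4md]\le e^{-md/2}$.

Before revealing the positions, form $\sum_v\lfloor N_v/2\rfloor\ge(n-\hat K)/2\ge n/4$ disjoint pairs with equal features. Each pair independently has feature positions $(p,p')$ with probability $P^{-2}$. Hoeffding's inequality gives (E3). ∎

We work on this event from now on. It gives $\|x_u\|\le2\sqrt{D_u}\le2\kappa$. Since $|\Psi(b,\theta)|\le2\|b\|$, we have $|g_0(x_u)|\le1$, so each initial loss is at most $P+1$. Moreover,
$$\|W_0\Pi\|_F^2\le4\|W_0\mathbf X\|_F^2\le\frac{|\mathcal U|}{\kappa^2}\le\min\Big\{R^2,\frac{nP}{\sigma_{\rm d}^2d}\Big\}.\tag{2}$$

### A.2 Reparametrization of the Losses

Each of the three losses has the form $\mathcal L=h(Z)$, where $Z=(g(x_u))_u$ and $h$ is smooth, convex and nonnegative. The chain rule gives
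$$\nabla_W\mathcal L=\sum_u\partial_uh(Z)\,\nabla_b\Psi(Wx_u,\theta)\,x_u^\top.\tag{3}$$
In particular, $W_t(I-\Pi)=W_0(I-\Pi)$. We write $\nu_t=\|W_t\Pi\|_F$, and we let $s_t=\eta\|\nabla\mathcal L_t\|$ be the length of step $t$ in $(W,\theta)$.

**Lemma A.2.** *For all parameters,*
$$\|\nabla h(Z)\|_D\le\frac2\beta\|\nabla\mathcal L\|,\qquad\|Z\|_*\le4\|W\Pi\|_F.\tag{4}$$
*If $B\ge4$, $\eta$ is $B$-safe and $\nu_t\le3B/4$, then*
$$s_t\le1,\qquad\mathcal L_t-\mathcal L_{t+1}\ge\tfrac12s_t\|\nabla\mathcal L_t\|.\tag{5}$$

*Proof.* Applying (E1) to each row of (3) gives
$$\|\nabla_W\mathcal L\|_F^2\ge\frac14\sum_uD_u(\partial_uh)^2\|\nabla_b\Psi(Wx_u,\theta)\|^2\ge\frac{\beta^2}4\|\nabla h\|_D^2.$$
Also $\|Z\|_*\le2\|W\Pi\mathbf X\|_F\le4\|W\Pi\|_F$.

Put $\lambda=\lambda(2\kappa B)$ and consider the convex set $\{\|W\Pi\|_F\le B\}$. On this set, the output on any augmented training input has a gradient that is bounded by $2P\kappa\sqrt\lambda$ and is $4P\kappa^2\lambda$-Lipschitz. As a function of the output, the loss of an example has first derivative bounded by $1$ and second derivative bounded by $1/4$. Hence $\|\nabla\mathcal L\|\le2P\kappa\sqrt\lambda$, and $\nabla\mathcal L$ has Lipschitz constant at most $(P^2+4P)\kappa^2\lambda\le1/\eta$. The first bound gives $s_t\le1$, so the step stays in the set. The second gives the descent inequality in (5). ∎

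### A.3 Bounds on the Trajectory

**Lemma A.3.** *Let $0\le h_*\le\inf h$, $0<\delta\le1/3$ and $A\ge\max\{1,\nu_0\}$. Suppose there is $Z^\circ$ such that*
$$h(Z^\circ)\le h_*+\delta/2,\qquad\|Z^\circ\|_*\le A,$$
*and that $\|\nabla h(Z)\|_1\le A\|\nabla h(Z)\|_D$ for all $Z$. Let $B\ge C_1A\beta^{-2}\log(1/\delta)$ for a large constant $C_1$, and let $\eta$ be $B$-safe. Put $e_t=\mathcal L_t-h_*$ and $T_\delta=\min\{t:e_t\le\delta\}$. Then, for all $t\le T_\delta$,*
$$\nu_t\le\frac B2,\qquad\sum_{j<t}s_j\le\frac{CB\log(1/\delta)}\beta,\qquad t\,e_t\le\frac{CB^2}{\beta^2\eta}.\tag{6}$$
*If $\delta=1/(\eta T)$, then (6) holds for all $t\le T$, with $3B/4$ in place of $B/2$.*

*Proof.* We prove the first bound by induction and obtain the others along the way. Suppose $t<T_\delta$ and $\nu_j\le B/2$ for all $j\le t$. Then (5) applies to these steps.

*Length.* For $j\le t$ we have $e_j>\delta$. Convexity and (4) give
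$$\frac{e_j}2\le\langle\nabla h(Z_j),Z_j-Z^\circ\rangle\le\frac2\beta(2B+A)\|\nabla\mathcal L_j\|\le\frac{6B}\beta\|\nabla\mathcal L_j\|.\tag{7}$$
By (5), it follows that $s_j\le24B\beta^{-1}(e_j-e_{j+1})/e_j$. The ratio $(e_j-e_{j+1})/e_j$ is at most $\log(e_j/e_{j+1})$ for $j<t$, and at most $1$ for $j=t$. Therefore
$$\sum_{j\le t}s_j\le\frac{24B}\beta\Big(1+\log\frac{P+1}\delta\Big)\le\frac{CB\log(1/\delta)}\beta.\tag{8}$$
The constant here does not depend on $C_1$.

*Norm.* By (7), $\langle\nabla h(Z_j),Z_j\rangle\ge\langle\nabla h(Z_j),Z^\circ\rangle\ge-A\|\nabla h(Z_j)\|_D$. Using (3), admissibility and $H\le1$, we get
$$\langle\nabla_W\mathcal L_j,W_j\rangle\ge\langle\nabla h(Z_j),Z_j\rangle-H\|\nabla h(Z_j)\|_1\ge-2A\|\nabla h(Z_j)\|_D\ge-\frac{4A}\beta\|\nabla\mathcal L_j\|.$$
Since $\nabla_W\mathcal L=(\nabla_W\mathcal L)\Pi$ and $s_j\le1$, this yields
$$\nu_{j+1}^2\le\nu_j^2+\frac{8A}\beta s_j+s_j^2\le\nu_j^2+\frac{9A}\beta s_j.$$
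Summing and using (8) gives $\nu_{t+1}^2\le A^2+CAB\beta^{-2}\log(1/\delta)\le B^2/4$ when $C_1$ is large. This closes the induction.

*Rate.* By (5) and (7), $e_j-e_{j+1}\ge\eta\beta^2e_j^2/(288B^2)$. Thus $1/e_j$ increases by at least $\eta\beta^2/(288B^2)$ at each step, which gives the last bound in (6).

Finally, let $\delta=1/(\eta T)$ and $T_\delta<t\le T$. If $\nu_j\le3B/4$ for $j<t$, then (5) and Cauchy–Schwarz give
$$\sum_{j=T_\delta}^{t-1}s_j\le\Big(T\sum_{j=T_\delta}^{t-1}s_j^2\Big)^{1/2}\le(2\eta T\delta)^{1/2}=\sqrt2\le B/4.$$
So $\nu_t\le3B/4$, and induction extends the first two bounds. The third follows from $e_t\le\delta$. ∎

## B Proof for ERM and Cutout

*Proof of Theorem 3.1.* Let $\mathcal N\subset\mathcal U$ consist of the dominant patches for ERM, and of the background patches for Cutout. Then $D_u=\sigma^2d$ on $\mathcal N$. Every input appearing in the loss retains a patch of $\mathcal N$; for Cutout this uses $Q\le P-3$.

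Let $\gamma_i$ be $1/n$ times the average of $|\ell'|$ over the inputs generated by point $i$. All contributions to $\partial_uh$ have the same sign $-y_u$. Therefore
$$\gamma_i\le\sum_{u\in\mathcal N\text{ in }X_i}|\partial_uh|,\qquad|\partial_vh|\le\sum_{i\text{ with feature }v}\gamma_i,\qquad\|\nabla h\|_1\le P\sum_i\gamma_i.$$
By Cauchy–Schwarz,
$$\sum_{v\text{ seen}}\frac{(\partial_vh)^2}{N_v}\le\sum_i\gamma_i^2\le\frac{P\|\nabla h\|_D^2}{\sigma^2d},\qquad\|\nabla h\|_1\le C\sqrt{\frac n{\sigma^2d}}\,\|\nabla h\|_D.\tag{9}$$

Take $h_*=0$ and $\delta=1/(\eta T)$. Let $Z_u^\circ=y_u\log(2/\delta)$ on $\mathcal N$, and $Z^\circ_u=0$ elsewhere. Then $h(Z^\circ)\le\delta/2$. By (2) and (9), Lemma A.3 applies with $A=C\sqrt{n/(\sigma^2d)}\log(\eta T)\ge1$. This gives the loss bound.

A seen feature $v\ne v_{\pm1,1}$ is orthogonal to all other distinct training patches. Hence (3) gives $\|(W_t-W_0)v\|\le2\eta\sum_{j<t}|\partial_vh(Z_j)|$. Summing over these features, Minkowski's inequality together with (9), (4) and (6) gives
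$$\Big(\sum_v\frac{\|(W_t-W_0)v\|^2}{N_v}\Big)^{1/2}\le\frac C{\beta\sigma\sqrt d}\sum_{j<t}s_j\le\sqrt n\,J,\qquad J=\frac{C\log^3(\eta T)}{\beta^4\sigma^2d}.$$
The sum on the left equals the sum of $(\|(W_t-W_0)v\|/N_v)^2$ over the training points carrying these features. So at most $\vartheta n$ of them have $\|(W_t-W_0)v\|>N_vJ/\sqrt\vartheta$. For the others, use $|g_t(v)|\le2\|W_0v\|+2\|(W_t-W_0)v\|$ and (E2). ∎

## C Proof for CutMix

We first find a minimizer of $h$ and bound the growth of $h$ around it. We then prove convergence and evaluate the test error.

### C.1 Characterization of a Global Minimum

Give each patch of each training point its own variable $\zeta_{ip}$. For independent uniform $i,j\in[n]$ and a random mask $S$, put
$$F=\sum_{p\in S}\zeta_{ip}+\sum_{p\notin S}\zeta_{jp},\qquad q=\tfrac{|S|}P\mathbf 1_{y_i=1}+\big(1-\tfrac{|S|}P\big)\mathbf 1_{y_j=1},$$
and define $\tilde h(\zeta)=\mathbb E[\log(1+e^F)-qF]$. Then $h$ is the restriction of $\tilde h$ to arrays in which all occurrences of a feature have the same value.

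**Lemma C.1.** *There are $z_1,z_{-1}\in[\frac{\log2}P,C]$ such that $\zeta^*_{ip}=y_iz_{y_i}$ minimizes $\tilde h$. Consequently, $Z_u^*=y_uz_{y_u}$ minimizes $h$.*

*Proof.* First restrict $\tilde h$ to arrays $\zeta_{ip}=y_iz_{y_i}$. On these arrays,
$$F=F(q)=P\big(qz_1-(1-q)z_{-1}\big).$$
We have $\log(1+e^F)-qF\ge\min\{q,1-q\}|F|$. The variable $q$ takes each of the distinct values $1/P$ and $1-1/P$ with probability at least $c$. So the restricted function is at least $c(|z_1|+|z_{-1}|)$. It equals $\log2$ at zero, and hence it has a minimizer with $|z_{\pm1}|\le C$.

Let $\mathsf s(x)=1/(1+e^{-x})$. The first-order conditions at this minimizer are
$$\mathbb E[q\,\mathsf s(F)]=\mathbb Eq^2,\qquad\mathbb E\,\mathsf s(F)=\mathbb Eq.$$
Thus $\mathrm{Cov}(\mathsf s(F),q)=\mathrm{Var}(q)>0$, so the affine function $F(q)$ is increasing. Let $\pi\ge1/3$ be the fraction of positive labels. Then $\mathbb Eq=\pi$. Since $x^2+(1-x)^2\ge1/2$, we also have $\mathbb Eq^2\ge\pi^2+\pi(1-\pi)/2$. Therefore
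$$\mathsf s(Pz_1)=\mathsf s(F(1))\ge\frac{\mathbb E[q\,\mathsf s(F)]}{\mathbb Eq}\ge\frac{1+\pi}2\ge\frac23,$$
that is, $Pz_1\ge\log2$. Exchanging the classes gives $Pz_{-1}\ge\log2$.

The function $\tilde h$ is invariant under permutations of points within a class, and under the transitive group acting on positions. These symmetries fix $\zeta^*$, so $\nabla\tilde h(\zeta^*)$ is constant on each class. Its sum over each class vanishes by the first-order conditions. Hence $\nabla\tilde h(\zeta^*)=0$, and convexity finishes the proof. ∎

### C.2 Growth Around the Global Minimum

Let $\psi(x)=\min\{x^2,|x|\}$. This function increases in $|x|$ and satisfies $\psi(ax)\le a^2\psi(x)$ for $a\ge1$. Consequently,
$$\psi\Big(\sum_la_lx_l\Big)\le\max\Big\{1,\sum_l|a_l|\Big\}^2\sum_l\psi(x_l).\tag{10}$$

**Lemma C.2.** *There is a constant $C_2\ge1$ such that, for all $Z$,*
$$\sum_u\psi(Z_u-Z_u^*)\le C_2\,n\,\big(h(Z)-h(Z^*)\big).$$

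*Proof.* Let $e=h(Z)-h(Z^*)$. Let $\zeta$ be the array corresponding to $Z$, and put $\Delta=\zeta-\zeta^*$ and $\Sigma_i=\sum_p\Delta_{ip}$. Write $F^*$ for the value of $F$ at $\zeta^*$.

Since $|F^*|\le C$, the convex function $\log(1+e^x)$ has second derivative at least $c$ within distance $1$ of $F^*$. So it exceeds its tangent at $F^*$ by at least $c\psi(x-F^*)$ everywhere. The linear terms cancel in expectation because $\nabla\tilde h(\zeta^*)=0$. Thus $e\ge c\,\mathbb E\psi(F-F^*)$. Keeping only singleton masks gives
$$\frac1{n^2}\sum_{i,j,p}\psi(\Phi_{ijp})\le Ce,\qquad\Phi_{ijp}=\Delta_{ip}-\Delta_{jp}+\Sigma_j.$$

Now $\sum_p\Phi_{ijp}=\Sigma_i+(P-1)\Sigma_j$ and $\sum_p\Phi_{jip}=(P-1)\Sigma_i+\Sigma_j$. For $P\ge3$ this system is invertible. So $\Sigma_j$, and then each $\Delta_{ip}-\Delta_{jp}$, is a fixed linear combination of the $2P$ numbers $\Phi_{ijp'},\Phi_{jip'}$. By (10) and averaging, some index $j$ satisfies
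$$\psi(\Sigma_j)+\frac1n\sum_{i,p}\psi(\Delta_{ip}-\Delta_{jp})\le Ce.\tag{11}$$

Fix $p$ and $p'$. Each pair $(i,i')$ in (E3) has $\Delta_{ip}=\Delta_{i'p'}$, so
$$\psi(\Delta_{jp}-\Delta_{jp'})\le4\psi(\Delta_{ip}-\Delta_{jp})+4\psi(\Delta_{i'p'}-\Delta_{jp'}).$$
There are at least $n/(8P^2)$ such disjoint pairs. Averaging over them and using (11) gives $\psi(\Delta_{jp}-\Delta_{jp'})\le Ce$. Since $P\Delta_{jp}=\Sigma_j+\sum_{p'}(\Delta_{jp}-\Delta_{jp'})$, we obtain $\psi(\Delta_{jp})\le Ce$. A last use of (10) and (11) gives $\sum_{i,p}\psi(\Delta_{ip})\le Cne$. Every $u\in\mathcal U$ appears in this sum. ∎

### C.3 Proof of Theorem 3.2

**Reaching a small loss gap.** Take $h_*=h(Z^*)$, $Z^\circ=Z^*$, $\delta=1/(C_2n)$ and $A=CR$. We have $\|Z^*\|_*\le CR$, and $\|\nabla h\|_1\le R\|\nabla h\|_D$ by Cauchy–Schwarz. Together with (2), this verifies the hypotheses of Lemma A.3. It gives
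$$\nu_{T_\delta}\le B/2,\qquad T_\delta\le1+\frac{CnB^2}{\beta^2\eta}\le\frac{T_{\rm CutMix}}2.$$

**Geometric convergence.** If $e_t\le\delta$, Lemma C.2 shows that every coordinate of $Z_t-Z^*$ is at most $1$ in absolute value. Hence
$$\|Z_t-Z^*\|^2\le e_t/\delta.\tag{12}$$
By convexity, (4), and the inequality $\|\cdot\|_*\le R\|\cdot\|$, we have $e_t\le2R\beta^{-1}\|\nabla\mathcal L_t\|\sqrt{e_t/\delta}$. That is,
$$\|\nabla\mathcal L_t\|^2\ge\mu e_t,\qquad\mu=\frac{\beta^2\delta}{4R^2}.$$
If also $\nu_t\le3B/4$, then (5) gives
$$e_{t+1}\le(1-\eta\mu/2)e_t,\qquad s_t\le\frac{2(e_t-e_{t+1})}{\sqrt{\mu e_t}}\le\frac{4(\sqrt{e_t}-\sqrt{e_{t+1}})}{\sqrt\mu}.$$
(If $e_t=0$, the iteration has stopped.) Starting from $T_\delta$, these step lengths sum to at most $4\sqrt{\delta/\mu}=8R/\beta\le B/4$. By induction, $e_t\le\delta$ and $\nu_t\le3B/4$ for all $t\ge T_\delta$.

For $t\ge T_{\rm CutMix}$, inequality (12) now yields
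$$\|Z_t-Z^*\|\le e^{-\eta\mu(t-T_\delta)/4}\le e^{-\eta\mu t/8}\le(10P)^{-t/T_{\rm CutMix}}.$$
This is the first claim. In particular,
$$\frac1{2P}\le y_u\,g_t(x_u)\le C\qquad\text{for all }u\in\mathcal U.\tag{13}$$

**Test accuracy.** Admissibility gives $\big|\frac{\rm d}{{\rm d}a}[\Psi(ab,\theta)/a]\big|\le H/a^2$ for $a>0$. Integrating over $[\alpha,1]$ gives $|\Psi(\alpha b,\theta)-\alpha\Psi(b,\theta)|\le H$, which also holds for $\alpha=0$. The dominant patch of a test point therefore satisfies
$$|g_t(\alpha\tilde v+\xi)|\le\alpha|g_t(\tilde v)|+H+2\|W_t\xi\|\le\frac1{4P}+2\|W_t\xi\|,$$
by regularity, (13) and (A2). Each background patch satisfies $|g_t(\xi)|\le2\|W_t\xi\|$.

By (13), a test point with a seen feature can be misclassified only if one of its Gaussian vectors has $\|W_t\xi\|\ge1/(8P^2)$. Since $W_t(I-\Pi)=W_0(I-\Pi)$, (E2) gives
$$\mathbb E_\xi\|W_t\xi\|^2\le\sigma_{\rm d}^2\|W_t\|_F^2\le(\sigma_{\rm d}B+2/\log d)^2.$$
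Inequality (1) and a union bound over the patches prove the second claim. ∎

**Remark C.3.** Assumption B.1 of Oh and Yun (2024) implies (A1)–(A3), and that $\eta$ is safe. It also implies, with high probability, that $M=0$ and that the sample is regular with $\hat K=2K$. Further, it gives $1\ll\sigma_{\rm b}^2d\le\sigma_{\rm d}^2d\ll n$ and $d^{-1/8}\ll\alpha\ll\beta$. Hence
$$(\sigma_{\rm d}B)^2\le\frac{C\log^2n}{\beta^4}\cdot\frac{n^2\sigma_{\rm d}^2}{\sigma_{\rm b}^2d}=o\Big(\frac1{\mathrm{polylog}(d)}\Big),$$
by their condition $n=o(\alpha\beta\sigma_{\rm d}^{-1}\sigma_{\rm b}\sqrt d/\mathrm{polylog}(d))$. Also $T_{\rm CutMix}\le\mathrm{poly}(d)/\eta$. For their network, (3) and $\nabla h(Z^*)=0$ give $\|\nabla\mathcal L_t\|\le C\kappa\|Z_t-Z^*\|$. So small gradient, perfect training accuracy and almost perfect test accuracy all follow from Theorem 3.2.

### C.4 Proof of Theorem 3.3

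For the two-neuron network, let $\omega=w_1-w_{-1}$ and $\tau=\sigma_{\rm d}\|\Lambda\omega\|$. As Oh and Yun observed, the mean value theorem shows that $g(x)$ has the sign of $\langle\omega,x\rangle$ and that
$$\beta|\langle\omega,x\rangle|\le|g(x)|\le|\langle\omega,x\rangle|.\tag{14}$$

**Lemma C.4.** *Let $v$ be the feature of a random test point. For every two-neuron network with $\tau>0$ and every $a>0$,*
$$\Big|\mathrm{err}(f)-\frac12\Big|\le\mathbb P[|g(v)|>a]+\frac a{\beta\tau}+\frac{P\sigma_{\rm b}}{\beta\sigma_{\rm d}}.$$

*Proof.* Write $f(X)=g(v)+G$, where $G$ is the total output on the noise patches. Since $G$ is independent of $y$, predicting by its sign (with ties broken in a fixed way) has error $1/2$. This prediction agrees with $f$ when $|g(v)|\le a<|G|$. It remains to bound $\mathbb P[|G|\le a]$.

By (14), this event implies $\beta|\langle\omega,\alpha\tilde v+\xi\rangle|\le a+Y$, where $Y$ is the sum of $|\langle\omega,x\rangle|$ over the background patches. Given $\tilde v$ and $Y$, the inner product on the left is Gaussian with standard deviation $\tau$. The conditional probability is thus at most $(a+Y)/(\beta\tau)$. Finally, $\mathbb EY\le P\tau\sigma_{\rm b}/\sigma_{\rm d}$. ∎

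*Proof of Theorem 3.3.* Fix $t\ge T_{\rm CutMix}$. Unseen features are orthogonal to all training patches. Together with (13) and (E2), this gives $|g_t(v)|\le C$ for every feature $v$.

*Size of $\tau$.* By (13) and (14), each of the at least $n$ background training patches has $|\langle\omega_t,\xi_u\rangle|\ge1/(2P)$. By (E1),
$$\|\Lambda\omega_t\|^2\ge\tfrac14\|\Xi^\top\omega_t\|^2\ge\frac{cn}{\sigma_{\rm b}^2d}.$$
In the other direction, (14) bounds both $|\langle\omega_t,x_u\rangle|$ and $|\langle\omega_t,v_{\pm1,1}\rangle|$ by $C/\beta$. With (E2), this gives $|\langle\omega_t-\omega_0,\xi_u\rangle|\le C/\beta$ for every noise patch. By (3), $\Lambda(\omega_t-\omega_0)$ lies in the column span of $\Xi$. Hence
$$\|\Lambda(\omega_t-\omega_0)\|^2\le4\|\Xi^\top(\omega_t-\omega_0)\|^2\le\frac{Cn}{\beta^2\sigma_{\rm b}^2d}.$$
Using (E2) once more, we conclude that
$$\frac c{\sqrt\Gamma}\le\tau\le\frac C{\beta\sqrt\Gamma}+\frac3{\log d}.\tag{15}$$

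*Upper bound.* By (A2), $\alpha|\langle\omega_t,\tilde v\rangle|\le C\alpha/\beta\le1/(4P)$. By (13) and (14), an error on a seen feature requires $|\langle\omega_t,\xi\rangle|\ge1/(4P^2)$ for some Gaussian vector $\xi$ of the test point. This has probability at most $Ce^{-c/\tau^2}$, and (15) gives the upper bound.

*Lower bounds.* Apply Lemma C.4 with $a=C$, and note that $\sigma_{\rm b}/\sigma_{\rm d}=\sqrt{\Gamma n/d}\le\sqrt\Gamma$. This gives
$$|\mathrm{err}(f_t)-1/2|\le C\sqrt\Gamma/\beta.\tag{16}$$

Next, with probability $2^{-(P-2)}$, all background test patches have $yg_t(x)\le0$. On that event, (14) shows that an error occurs whenever the dominant Gaussian vector has $y\langle\omega_t,\xi\rangle\le-C'/\beta$, for a large constant $C'$. The two events are independent given $y$. A standard Gaussian exceeds $x\ge0$ with probability at least $ce^{-x^2}$. Therefore
$$\mathrm{err}(f_t)\ge ce^{-C/(\beta\tau)^2}\ge ce^{-C\Gamma/\beta^2}.\qquad∎$$

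## D Proof of the Corollaries

### D.1 Proof of Corollary 3.4

Put $p_k=\rho_k/2$, and let $M_y=\sum_{k\ge2}p_k\mathbf 1\{v_{y,k}\text{ is unseen}\}$. Since $p(1-p)^n\le1/n$ for $p\in[0,1]$, we have $|\mathbb EM_y-\bar M/2|\le1/n$. The indicators are negatively correlated, because $1-p-p'\le(1-p)(1-p')$. Thus $\mathrm{Var}(M_y)\le\sum_kp_k^2(1-p_k)^n\le1/n$. It follows that both $\mathbb E\max_yM_y$ and $\mathbb E\min_yM_y$ lie within $C/\sqrt n$ of $\bar M/2$.

*Upper bound.* Let $V$ be the span of the unseen features with $k\ge2$. Condition on the sample and on the restriction of $W_0$ to $V^\perp$. This fixes $\theta_t$ and the restriction of $W_t$ to $V^\perp$, which contains all test noise patches. For each of these unseen features, $W_tv=W_0v$ still has law $N(0,\sigma_0^2I)$.

The conditional law of $f_t(X)$ is therefore the same for all such features. It has no atoms, since $\nabla_b\Psi$ never vanishes. If $\pi_+$ is its probability of being positive, these features contribute
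$$M_1(1-\pi_+)+M_{-1}\pi_+\le\max_yM_y$$
to the conditional expected error. Unseen features with $k=1$ contribute at most $2/n$ in expectation. Theorem 3.2 bounds the contribution of the seen features on regular samples.

*Lower bound.* Condition on the training data and their feature indices. The unseen vectors with $k\ge2$ are still assigned uniformly to the unseen indices. So a test input has the same conditional law for all of these indices, and any algorithm predicts $+1$ on them with a common probability $\pi_+$. Its conditional expected error is at least $M_1(1-\pi_+)+M_{-1}\pi_+\ge\min_yM_y$. ∎

### D.2 Proof of Corollary 3.5

For large $d$, Assumption 2.3 holds and $\eta$ is $B$-safe for every $B$. The sample is regular with $\hat K=2K$, with probability tending to one. Also $\eta T_{\rm CutMix}=O(n^2\log^2n)=o(d^2)$. Put $T=\lfloor d^a/\eta\rfloor$.

*Benefit.* By the Chernoff bound, all counts $N_v$ lie in $[n/(4K),n/K]$ with probability tending to one. Then $M=0$. Since $\Gamma\asymp d^{0.1}$, Theorem 3.3 shows that the error of CutMix tends to zero.

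For ERM and Cutout, apply Theorem 3.1 with $\vartheta=1/\log d$. It gives $|g_t(v)|\le2d^{-1/4}$ for all but $o(n)$ training points. As the counts are comparable, the same bound holds for all but an $o(1)$ fraction of the features.

Theorem 3.1 also shows that the training loss is $o(1/n)$, so every input in the loss has margin at least $1$. By (14), at least $n/2$ training points then have a noise patch with $|\langle\omega_t,\xi_u\rangle|\ge1/(2P)$. By (E1),
$$\tau\ge\tfrac12\sigma_{\rm d}\|\Xi^\top\omega_t\|\ge c\sqrt{n/d}\asymp d^{-0.1}.$$
Since $\sigma_{\rm b}/\sigma_{\rm d}=d^{-0.05}$, Lemma C.4 with threshold $2d^{-1/4}$ shows that the error tends to $1/2$.

*Harm.* Here $\Gamma\asymp d^{-0.2}$, so (16) shows that the error of CutMix tends to $1/2$.

For ERM, take $h_*=0$ and $\delta=1/(\eta T)$. Let $Z_u^\circ=y_u\log(2/\delta)$ on the two features, and $Z_u^\circ=0$ elsewhere. We have $\|\nabla h\|_1=P\sum_v|\partial_vh|\le\sqrt2P\|\nabla h\|_D$, and $\|W_0\|_F\le1$ by (E2). So Lemma A.3 applies with $A=O(\log d)$ and $B=O(\log^2d)$.

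The training loss is again $o(1/n)$, so all training margins are at least $1$. By (4), $\|Z_t\|^2\le16\kappa^2B^2=o(n)$. Hence each class contains a point whose noise patches contribute $o(1)$ to the output. This forces $yg_t(v_{y,1})\ge1/2$ for both labels. Finally, $\sigma_{\rm d}\|W_t\|_F\le d^{-1/4}(B+1)\to0$, so the test error tends to zero by (1). ∎

## E Technical Lemmas

**Lemma E.1.** *The networks (a)–(c) of Section 2.2 are admissible with the stated constants.*

*Proof.* Each network maps zero to zero. The smoothed leaky ReLU satisfies $\beta\le\phi'\le1$ and $|\phi(z)-z\phi'(z)|\le r/2$, and $\phi'$ is $1/r$-Lipschitz. These facts give (a) directly.

For a differentiable map $G$, put $E_G(b)=G(b)-DG(b)b$. The chain rule gives
$$E_{G_2\circ G_1}(b)=E_{G_2}(G_1(b))+DG_2(G_1(b))\,E_{G_1}(b).\tag{17}$$

In (b), the Jacobian of each layer has singular values in $[\beta,1]$, and each layer has $\|E_G\|\le r\sqrt m/2$. Thus $\beta^L\le\|\nabla_b\Psi\|\le1$, and (17) gives $H\le Lr\sqrt m$.

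In (c), the Jacobian of each block is within $1/(2L)$ of the identity in operator norm. Any product of at most $L$ such Jacobians has singular values in $[1/2,\sqrt e]$. Each block has
$$\|E_G\|\le\frac{r\sqrt m}{2L}\sup_z|\phi_0(z)-z\phi_0'(z)|,$$
so (17) gives $H=O(r\sqrt m)$.

Finally, both matrix parameterizations have globally bounded first and second derivatives. For the exponential this follows from Duhamel's formula, in which every exponential factor is orthogonal. When $\|b\|\le\varrho$, all hidden states have norm at most $2\varrho$, uniformly in $\theta$. The chain rule then gives a finite $\lambda(\varrho)$. ∎
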